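# Revisiting and Simplifying the Guarantee for Random Feature-based Transfer Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Transfer component analysis (TCA) learns a common representation of source and target data from their kernel matrix. Feng, Wang, Li, Qiu and Liao accelerated it with random Fourier features (RF-TCA), and stated that $N=O(n\log n)$ features suffice to reproduce the kernel-based representation of $n$ data points. We give a short and self-contained proof of this guarantee. An exact identity replaces the perturbation calculation, and an elementary moment recursion replaces the matrix Bernstein inequality. The printed theorem needs a correction: a four-point example shows that its dependence on the accuracy, the eigen-gap and the regularization is false. Under the same assumptions, we prove it with the optimal powers of these three parameters. Our bound is stronger than the one the original argument yields once repaired, and it recovers the printed number of features in an explicit parameter range.

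## 1 Introduction

Domain adaptation looks for features in which labelled source data and unlabelled target data have similar distributions. TCA [12] obtains such features from an $n\times n$ kernel eigenvalue problem, which is expensive for large $n$. The RF-TCA method of Feng et al. [7] works instead with $N$ random Fourier features.

The main theorem of that paper [7, Theorem 2] compares RF-TCA with a regularized kernel method called R-TCA. Suppose that the kernel spectrum lies in $[c_K,C_K]$, and that the top $m$ eigenvalues of the R-TCA matrix have gaps at least $\Delta$. The theorem asserts that the two outputs are within $\varepsilon$ in Frobenius norm, with probability at least $1-\delta$, once

$$N\ \ge\ C(c_K,C_K)\,\frac{n\log (n)\sqrt m}{\Delta\,\delta\,\varepsilon}. \tag{1}$$

Its proof uses the matrix Bernstein inequality, which rests on Lieb's concavity theorem. It then estimates the difference of two Sherman–Morrison fractions term by term, and applies the Davis–Kahan theorem.

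**Condition (1) is not sufficient in general, so the statement cannot be proved exactly as printed.** A square is lost in passing from [7, Eq. (7)] to [7, Eq. (8)]. In addition, a factor $1/\gamma$ is dropped in [7, Eq. (24)], where $\gamma$ is the regularization parameter. With these slips repaired, that argument requires $N$ of order $mn\log(n)/(\gamma\Delta\delta\varepsilon)^2$. We prove more than this, with less machinery.

Our contributions are the following.

1. We prove, in Theorem 1, that it suffices to take
$$N\ \ge\ C(c_K,C_K)\,\frac{n}{(\gamma\Delta)^2}\Big(\log\frac{6n}{\delta}+\frac{m}{\delta\varepsilon^2}\Big).$$
The proof rests on one identity and one moment recursion, both derived in Section 3. Beyond the spectral theorem, it quotes only the inequalities of Weyl and Markov.
2. We deduce, in Corollary 1, the repaired guarantee for all parameter values, and the printed condition (1) itself in an explicit range.
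3. We refute (1) in general in Section 5, and show that the factor $(\gamma\Delta\varepsilon)^{-2}$ cannot be improved.

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order, and $(\cdot)^+$ for the pseudoinverse. Eigenvalues of symmetric matrices are listed in non-increasing order. Hats mark the random feature counterparts of kernel quantities. Logarithms are natural.

## 2 Related works and preliminaries

We first identify the sources of our tools. The two methods being compared are then recalled in Sections 2.1 and 2.2.

**Random features and TCA.** Random Fourier features are due to Rahimi and Recht [13]. Their spectral norm error is analyzed by matrix concentration in [10] and [15, Section 6.5], and the eigenspaces of random feature kernel PCA are studied in [14]. The closest works to ours are [7] and its sequel [8]. Theorem 1 of [8] is an expectation bound that already has the factor $\varepsilon^{-2}$, multiplied by $\log n$ and an unspecified gap-dependent constant. It again relies on [15] and on the Davis–Kahan theorem.

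**Elementary matrix concentration.** Our moment recursion specializes the exchangeable pairs method of Mackey, Jordan, Chen, Farrell and Tropp [11], which extends work of Chatterjee [1]. A related recursion for self-bounded matrices appears in [2]. The method is particularly short here because each summand satisfies $Z^2\preceq nZ$.

**Matrix perturbation.** Our identity is well known for Riccati maps, see [5, Lemma 2.2]. The useful observation is that the R-TCA matrix is such a map of the kernel matrix. Bounding an eigenvector error by a residual goes back at least to Davis and Kahan [4], see also [3, Theorem 2.7]. We claim none of these tools as new, and we prove the cases that we use.

### 2.1 Transfer component analysis

Let $x_1,\dots,x_n\in\mathbb R^p$ consist of $n_S\ge1$ source points and $n_T\ge1$ target points, with Gaussian kernel matrix $K_{ij}=\exp(-\|x_i-x_j\|^2/(2\sigma^2))$. Put $y_i=1/n_S$ on source points and $y_i=-1/n_T$ on target points. Let

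$$L=yy^{\mathsf T},\qquad H=I-\tfrac1n\mathbf 1\mathbf 1^{\mathsf T},\qquad \gamma>0.$$

For a feature matrix $S\in\mathbb R^{d\times n}$, set $M=\gamma I+SLS^{\mathsf T}$ and consider

$$\min_{V\in\mathbb R^{d\times m}}\operatorname{tr}(V^{\mathsf T}MV)\quad\text{s.t.}\quad V^{\mathsf T}SHS^{\mathsf T}V=I_m. \tag{2}$$

The centered output of this problem is $U=HS^{\mathsf T}V$. It is described by the matrix

$$A_S=HS^{\mathsf T}M^{-1}SH. \tag{3}$$

Indeed, with $T=HS^{\mathsf T}M^{-1/2}$ we have $U=TM^{1/2}V$. The feasible outputs are therefore the orthonormal $m$-frames in the range of $T$, and the least cost of producing $U$ is $\|T^+U\|_F^2=\operatorname{tr}(U^{\mathsf T}A_S^+U)$. By the Rayleigh–Ritz principle, the top $m$ eigenvectors of $A_S$ form an optimal output. As in [7, Eqs. (14), (19)], this is the solution we always take.

R-TCA [7, Eq. (13)] is the case $S=K^{1/2}$, $V=K^{1/2}W$. Its output $U=HKW=[u_1,\dots,u_m]$ consists of the top orthonormal eigenvectors of

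$$A=A_{K^{1/2}}=HK(\gamma K+KLK)^{-1}KH.$$

### 2.2 Random features maps

Let $X=[x_1,\dots,x_n]$, and let $\Omega$ have independent rows $\omega_1^{\mathsf T},\dots,\omega_N^{\mathsf T}$ with $\omega_k\sim\mathcal N(0,\sigma^{-2}I_p)$. Define

$$\Sigma=\frac1{\sqrt N}\begin{bmatrix}\cos(\Omega X)\\ \sin(\Omega X)\end{bmatrix},\qquad \hat K=\Sigma^{\mathsf T}\Sigma=\frac1N\sum_{k=1}^N Z_k,\qquad D=\hat K-K,$$

where $[Z_k]_{ij}=\cos(\omega_k^{\mathsf T}(x_i-x_j))$. The $Z_k$ are i.i.d. Gram matrices of trace $n$, and their mean is given by the Gaussian characteristic function. Hence

$$\mathbb E Z_k=K,\qquad Z_k^2\preceq nZ_k. \tag{4}$$

RF-TCA [7, Eq. (16)] is problem (2) with $S=\Sigma$ and $V=W_{\rm RF}$. Its output $\hat U=H\Sigma^{\mathsf T}W_{\rm RF}=[\hat u_1,\dots,\hat u_m]$ consists of the top orthonormal eigenvectors of $\hat A=A_\Sigma$. Eigenvectors are defined only up to sign, so we adopt the convention $\hat u_i^{\mathsf T}u_i\ge0$, which is implicit in [7].

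## 3 Two facts about RF-TCA

We keep the kernel assumption of [7].

**Assumption 1** (Kernel spectrum)**.** *We have $c_KI\preceq K\preceq C_KI$ with $c_K>0$. We write $\kappa=C_K/c_K$.*

The first fact expresses $\hat A-A$ exactly in terms of $D$. For $G\succeq0$, let

$$P_G=(I+LG/\gamma)^{-1}.$$

This inverse exists because $\det(I+LG/\gamma)=1+y^{\mathsf T}Gy/\gamma>0$. Write $P=P_K$ and $\hat P=P_{\hat K}$.

**Lemma 1** (Exact perturbation formula)**.** *We have*

$$\gamma(\hat A-A)=H\hat P^{\mathsf T}DPH. \tag{5}$$

*Moreover, $\|P_G\|^2\le\lambda_{\max}(G)/\lambda_{\min}(G)$ for every positive definite $G$.*

*Proof of Lemma 1.* If $G=S^{\mathsf T}S$, then $MS=\gamma SP_G^{-1}$, so $\gamma S^{\mathsf T}M^{-1}S=GP_G$. Thus $GP_G$ is symmetric and $\gamma A_S=HGP_GH$. Now (5) follows from

$$\hat P^{\mathsf T}\hat K-KP=\hat P^{\mathsf T}\big[\hat K(I+LK/\gamma)-(I+\hat KL/\gamma)K\big]P=\hat P^{\mathsf T}DP.$$

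For the norm bound, write $P_G=G^{-1/2}(I+G^{1/2}LG^{1/2}/\gamma)^{-1}G^{1/2}$. The middle factor has norm at most one. □

The second fact controls $D$.

**Lemma 2** (Size of the kernel error)**.** *Let Assumption 1 hold and put $v=nC_K/N$. Then $\mathbb ED^2\preceq vI$. Moreover, for $\delta\in(0,1)$ and $0<\eta\le C_K$,*

$$\eta^2\ge30\,v\log(3n/\delta)\quad\Longrightarrow\quad\Pr(\|D\|>\eta)\le\delta.$$

*Proof of Lemma 2.* Independence and (4) give $\mathbb ED^2=(\mathbb EZ_1^2-K^2)/N\preceq vI$.

Let $t_q=\mathbb E\operatorname{tr}D^{2q}$, so that $t_0=n$. Draw one more independent copy $Z_0$, and put $D'=D-(Z_1-Z_0)/N$. Swapping $Z_0$ and $Z_1$ swaps $D$ and $D'$. By symmetry among the summands and by independence,

$$\mathbb E[Z_1\mid D]=D+K,\qquad \mathbb E[Z_0\mid D]=K. \tag{6}$$

Consequently, for $q\ge1$,

$$\begin{aligned}
t_q&=\mathbb E\operatorname{tr}\big[(Z_1-Z_0)D^{2q-1}\big]\\
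&=\frac N2\,\mathbb E\operatorname{tr}\big[(D-D')(D^{2q-1}-D'^{\,2q-1})\big]\\
&\le\frac qN\,\mathbb E\operatorname{tr}\big[(Z_1-Z_0)^2D^{2q-2}\big].
\end{aligned}$$

The second line uses the swap. The third uses the trapezoid inequality (Lemma 3, proved in Section A) and then the swap again.

By (4), $(Z_1-Z_0)^2\preceq2(Z_1^2+Z_0^2)\preceq2n(Z_1+Z_0)$. Put $a=2qn/N$. Using $D^{2q-2}\succeq0$, then (6), and then $aD\preceq(D^2+a^2I)/2$, we get

$$t_q\le a\,\mathbb E\operatorname{tr}\big[(D+2K)D^{2q-2}\big]\le\tfrac12t_q+\big(\tfrac12a^2+2aC_K\big)t_{q-1}.$$

Let $r=\lceil\log(n/\delta)\rceil\le\log(3n/\delta)$. For $q\le r$, the hypothesis gives $aC_K=2qv\le\eta^2/15$, and in particular $a\le C_K$. Therefore

$$t_q\le5aC_K\,t_{q-1}\le\tfrac13\eta^2\,t_{q-1}.$$

Markov's inequality yields $\Pr(\|D\|>\eta)\le t_r/\eta^{2r}\le n3^{-r}\le\delta$. □

**Remark 1** (On the two bounds)**.** *The right-hand factor $PH$ in (5) is deterministic. The action of $\hat A-A$ on a fixed vector can therefore be estimated from the second moment of $D$. We need the tail bound only to keep $\hat K$ well conditioned and the eigenvalues apart. This is why $\log n$ will not multiply $\varepsilon^{-2}$.*

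## 4 A performance guarantee for RF-TCA

We also keep the eigen-gap assumption of [7]. We index it as it is used in [7, Eq. (23)] and stated in [8].

**Assumption 2** (Eigen-gap)**.** *We have $1\le m<n$, and the eigenvalues of $A$ satisfy $\lambda_i-\lambda_{i+1}\ge\Delta>0$ for $1\le i\le m$.*

**Theorem 1** (Guarantee for RF-TCA)**.** *Let Assumptions 1 and 2 hold, and let $\delta,\varepsilon\in(0,1)$. If*

$$N\ \ge\ 480\,\kappa^2C_K\,\frac{n}{(\gamma\Delta)^2}\Big(\log\frac{6n}\delta+\frac m{\delta\varepsilon^2}\Big), \tag{7}$$

*then, with probability at least $1-\delta$,*

$$\|H\Sigma^{\mathsf T}W_{\rm RF}-HKW\|_F\le\varepsilon.$$

*Proof of Theorem 1.* Put $g=\gamma\Delta$ and $\eta=g/(4\kappa)$. Since $M\succeq\gamma I$ in (3), we have $0\preceq\gamma A\preceq C_KI$. Thus $g\le C_K$ and $\eta\le c_K/4$. By (7) and Lemma 2, the event $\|D\|\le\eta$ has probability at least $1-\delta/2$.

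On this event, $\frac34c_KI\preceq\hat K\preceq\frac54C_KI$. In particular, $\hat A$ has rank $n-1\ge m$, so RF-TCA is feasible. Lemma 1 gives $\|P\|\le\sqrt\kappa$, $\|\hat P\|\le2\sqrt\kappa$, and

$$\|\hat A-A\|\le2\kappa\eta/\gamma=\Delta/2.$$

Complete the $\hat u_i$ to an orthonormal eigenbasis of $\hat A$, with eigenvalues $\hat\lambda_j$. By Weyl's inequality, $|\hat\lambda_j-\lambda_i|\ge\Delta/2$ whenever $i\le m$ and $j\ne i$. Hence

$$\|(\hat A-A)u_i\|^2=\sum_{j=1}^n(\hat\lambda_j-\lambda_i)^2(\hat u_j^{\mathsf T}u_i)^2\ge\frac{\Delta^2}4\big(1-(\hat u_i^{\mathsf T}u_i)^2\big)\ge\frac{\Delta^2}8\|\hat u_i-u_i\|^2,$$

where the last step uses $0\le\hat u_i^{\mathsf T}u_i\le1$. Summing over $i\le m$, and using (5) with $HU=U$, we obtain

$$\|\hat U-U\|_F^2\le\frac{32\kappa}{g^2}\,\|DPU\|_F^2\qquad\text{whenever }\|D\|\le\eta. \tag{8}$$

The matrix $PU$ is deterministic, with $\|PU\|_F^2\le\kappa m$. Since $\mathbb ED^2\preceq vI$, the unconditional expectation of the right-hand side of (8) is at most $32\kappa^2mv/g^2$. By (7), this is at most $\delta\varepsilon^2/15$. Markov's inequality shows that the right-hand side exceeds $\varepsilon^2$ with probability less than $\delta/2$. A union bound finishes the proof. □

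We now return to the product form used in [7].

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $\delta,\varepsilon\in(0,1)$, and put $C=2880\,\kappa^2C_K$. The conclusion of Theorem 1 holds in each of the following cases:*

1. *$N\ge C\,mn\log(n)/(\gamma^2\Delta^2\delta\varepsilon^2)$;*
2. *$N$ satisfies the printed condition (1) with this $C$, and*
$$\gamma^2\Delta\ \ge\ \max\Big\{\frac{\varepsilon}{\sqrt m},\ \frac{\sqrt m}{\varepsilon\log n}\Big\}.$$

*Proof of Corollary 1.* Since $n\ge2$, we have $\log(6n/\delta)\le4\log(n)/\delta$. The bracket in (7) is therefore at most $6m\log(n)/(\delta\varepsilon^2)$. Under the extra condition of the second case, it is also at most $5\gamma^2\Delta\sqrt m\log(n)/(\delta\varepsilon)$. □

In particular, for fixed $\gamma,\Delta,m$ and fixed $\varepsilon\le\gamma^2\Delta\sqrt m$, the printed statement is true for all sufficiently large $n$.

**Remark 2** (On other forms of the guarantee)**.** *Inequality (8) has two further consequences.*

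1. *Applying Lemma 2 at the level $g\varepsilon/(6\kappa\sqrt m)$ shows that $N\ge1080\,\kappa^2C_K\,mn\log(3n/\delta)/(g\varepsilon)^2$ also suffices. This is preferable for very small $\delta$.*
2. *Regard $\hat U$ as the top eigenvectors of $\hat A$ on every outcome. Then $\|\hat U-U\|_F^2\le2m$ always, so*
$$\mathbb E\|\hat U-U\|_F^2\le32\kappa^2mv/g^2+2m\Pr(\|D\|>\eta).$$
*By Lemma 2 with $\delta=\varepsilon^2/(4m)$, this is at most $\varepsilon^2$ once $N\ge C(c_K,C_K)\,ng^{-2}(\log n+m/\varepsilon^2)$. Under Assumption 1, we thus also get an expectation bound of the type stated in [8].*

## 5 A four-point counterexample

The following example shows that the correction to (1) is forced. Its verification is independent of the proof of Theorem 1 and is given in Section B.

**Proposition 1** (Lower bound)**.** *For every $g\in(0,1/2]$ there are two source points and two target points in $\mathbb R^2$ with the following properties. For every $\gamma>0$, Assumptions 1 and 2 hold with $c_K=3/8$, $C_K=15/8$, $m=1$ and $\Delta=g/\gamma$. For every $\gamma>0$ and $N\ge1$,*

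$$\Pr\Big(\min_\pm\|\pm\hat u_1-u_1\|>\frac1{40\sqrt{Ng^2+8}}\Big)>\frac1{16}.$$

On these data, a guarantee with $\delta=1/16$ and $\varepsilon\le1/160$ requires $Ng^2+8\ge1/(1600\,\varepsilon^2)$, and hence

$$N\ \ge\ \frac1{3200\,(\gamma\Delta\varepsilon)^2}. \tag{9}$$

Take $g=1/2$ and $\gamma=1$. Then (1) allows $N=O(1/\varepsilon)$, which contradicts (9) as $\varepsilon\to0$. Letting the constant in (1) depend on $\varepsilon$ and $\delta$ does not help. With $g=1/2$, $\varepsilon=1/160$ and $\gamma$ small, (1) allows $N=1$, whereas (9) requires $N\ge32$.

To conclude, the $O(n\log n)$ guarantee for RF-TCA follows from the identity (5), a moment recursion, and an expansion in an eigenbasis. By (9), the powers of $\gamma$, $\Delta$ and $\varepsilon$ in Theorem 1 are optimal. We make no optimality claim for its dependence on $n$, $m$, $\delta$ or $\kappa$.

## A Useful lemmas

We use Weyl's inequality [9, Theorem 4.3.1] in the form $|\lambda_j(X)-\lambda_j(Y)|\le\|X-Y\|$ for symmetric $X,Y$. For a random variable $R\ge0$, Markov's inequality [6] states that $\Pr(R>s)\le\mathbb ER/s$ for $s>0$. The counterexample also uses the Paley–Zygmund inequality: if $0<\mathbb ER^2<\infty$ and $\theta\in(0,1)$, then $\Pr(R>\theta\,\mathbb ER)\ge(1-\theta)^2(\mathbb ER)^2/\mathbb ER^2$.

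The next lemma is a special case of [11, Lemma 3.4], and the proof is theirs.

**Lemma 3** (Trapezoid inequality)**.** *For real symmetric matrices $X,Y$ and an integer $q\ge1$,*

$$\operatorname{tr}\big[(X-Y)(X^{2q-1}-Y^{2q-1})\big]\le q\operatorname{tr}\big[(X-Y)^2(X^{2q-2}+Y^{2q-2})\big].$$

*Proof of Lemma 3.* For scalars this holds because the mean of the convex function $(2q-1)s^{2q-2}$ over an interval is at most the mean of its two endpoint values.

For matrices, let $(\alpha_i,e_i)$ and $(\beta_j,f_j)$ be orthonormal eigenpairs of $X$ and $Y$. After expanding and cycling the trace, every term on either side has the form

$$\operatorname{tr}(X^kY^l)=\sum_{i,j}\alpha_i^k\beta_j^l\,(e_i^{\mathsf T}f_j)^2.$$

The claim is thus the sum of the scalar inequalities at $(\alpha_i,\beta_j)$, with the nonnegative weights $(e_i^{\mathsf T}f_j)^2$. □

## B Proof of Proposition 1

**The data.** Take $\sigma=1$, $a=1/4$ and $b=1/4+g/2$. Choose $s,t>0$ with $e^{-s^2/2}=a$ and $e^{-t^2/2}=b$, and let

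$$x_1=(0,0),\quad x_2=(s,0),\quad x_3=(0,t),\quad x_4=(s,t).$$

The source points are $x_1$ and $x_4$. The kernel matrix has the following orthonormal eigenbasis.

| Eigenvector | Eigenvalue of $K$ |
|---|---|
| $\frac12\mathbf 1$ | $(1+a)(1+b)$ |
| $u=\frac12(1,-1,1,-1)^{\mathsf T}$ | $(1-a)(1+b)$ |
| $w=\frac12(1,1,-1,-1)^{\mathsf T}$ | $(1+a)(1-b)$ |
| $y=\frac12(1,-1,-1,1)^{\mathsf T}$ | $\mu=(1-a)(1-b)$ |

All four eigenvalues lie in $[3/8,15/8]$. The matrix $\gamma A=HKPH$ has the same eigenvalues as $K$ on $u$ and $w$. It has eigenvalue $\mu/(1+\mu/\gamma)<\mu$ on $y$, and zero on $\mathbf 1$. Hence we may take $u_1=u$, and $\gamma(\lambda_1-\lambda_2)=2(b-a)=g$.

**A two-dimensional reduction.** Put $\alpha_k=s\omega_{k1}$ and $\beta_k=t\omega_{k2}$. The entries $\hat K_{12}=\hat K_{34}$, $\hat K_{13}=\hat K_{24}$, $\hat K_{14}$ and $\hat K_{23}$ are the averages over $k$ of $\cos\alpha_k$, $\cos\beta_k$, $\cos(\alpha_k+\beta_k)$ and $\cos(\alpha_k-\beta_k)$, respectively.

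Thus $\hat K$ commutes with reversal of the four coordinates. It therefore preserves the plane $\mathcal V=\operatorname{span}(u,w)$ of vectors that are odd under reversal. Since $\mathcal V$ is orthogonal to $\mathbf 1$ and $y$, both $H$ and $\hat P$ act on it as the identity. So $\gamma\hat A=\hat K$ on $\mathcal V$. Direct computation gives

$$\hat g:=u^{\mathsf T}\hat Ku-w^{\mathsf T}\hat Kw=\frac2N\sum_k(\cos\beta_k-\cos\alpha_k),\qquad \xi:=u^{\mathsf T}\hat Kw=\frac1N\sum_k\sin\alpha_k\sin\beta_k.$$

Let $\varepsilon=1/(40\sqrt{Ng^2+8})<1/4$, and suppose that some unit eigenvector of $\hat A$ lies within $\varepsilon$ of $u$. Its projection $ru+r'w$ onto $\mathcal V$ satisfies $3/4\le r\le1$ and $|r'|\le\varepsilon$. Because $\hat A$ is symmetric and preserves $\mathcal V$, this projection is also an eigenvector. Eliminating the eigenvalue from its two coordinate equations gives $\xi(r^2-r'^2)=\hat g\,rr'$. As $r^2-r'^2\ge1/2$, it follows that

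$$|\xi|\le2\varepsilon|\hat g|. \tag{10}$$

**The probability estimate.** The summands of $\xi$ are independent, centered and bounded by one in absolute value. Their variance is $\tau=(1-a^4)(1-b^4)/4\ge1/5$. Hence

$$\mathbb E[N\xi^2]=\tau,\qquad\mathbb E[N^2\xi^4]\le\frac\tau N+3\Big(1-\frac1N\Big)\tau^2\le5\tau^2.$$

The Paley–Zygmund inequality with $\theta=1/5$ gives $\Pr(N\xi^2>1/25)\ge16/125$. On the other hand, $\mathbb E\hat g^2\le g^2+8/N$, so Markov's inequality gives

$$\Pr(4\varepsilon^2N\hat g^2>1/25)\le100\,\varepsilon^2(Ng^2+8)=1/16.$$

Therefore (10) fails with probability at least $16/125-1/16>1/16$. When it fails, neither $\hat u_1$ nor $-\hat u_1$ lies within $\varepsilon$ of $u_1$. □
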